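# Global nonlinear programming with finite termination and a first-order test of exact feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Martínez and Prudente proved that an augmented Lagrangian method with globally solved subproblems stops in finite time. It either proves infeasibility or returns an almost feasible point whose objective value is at most ε above the optimal one. The second outcome neither shows that the problem is feasible nor bounds its optimal value from above. We strengthen it for continuously differentiable problems on a polytope, given interval enclosures of the functions and their first derivatives.

For every δ > 0, and with no constraint qualification, the new algorithm stops. It either proves infeasibility or adds one of three conclusions to the earlier guarantee:

1. The problem is feasible and its optimal value lies in a computed interval of length ε. The upper end is valid for all problems within $C^1$-distance δ/32.
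2. Two problems within distance δ have optimal values more than ε apart.
3. At a computed almost feasible point, the Jacobian of the $m$ equality constraints is within δ of a matrix of rank at most $m-3$. This is impossible for $m\le2$.

For feasible problems with rank at least $m-2$ at the global minimizers, an adaptive version reaches the first conclusion for every ε if and only if the optimal value is continuous under $C^1$ perturbations. With $m-3$ in place of $m-2$, no algorithm based on such enclosures has this property. The results concern termination and the precision required of the data, not arithmetic cost.

**Key words:** deterministic global optimization, augmented Lagrangians, finite termination, verified feasibility, degenerate constraints.

## 1 Introduction

A deterministic method for global optimization is expected to justify its answer. With nonlinear equality constraints this is delicate, because a small residual does not imply that a feasible point exists.

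Birgin, Floudas and Martínez [5] combined the augmented Lagrangian method with the αBB algorithm [1]. Birgin, Martínez and Prudente [7] supplied stopping tests for this method. Their final theorem states that it stops either with a proof of infeasibility or at a point $x$ that is feasible up to $\varepsilon_{\rm feas}$ and satisfies $f(x)\le f(z)+\varepsilon_{\rm opt}$ for every feasible $z$. Later work on augmented Lagrangians treats infeasible limit points [8], complexity [6], duality [11] and more flexible safeguards [4].

The guarantee of [7] is one-sided. Consider the minimization of $x$ on $[-2,2]$ subject to $(x^2+\tau)(x-1)=0$, where $0<\tau\le\varepsilon_{\rm feas}$. The point $x=0$ satisfies the guarantee, although the optimal value is 1. It also satisfies the guarantee if the constraint is $x^2+\tau=0$, which has no solution.

Two lines of research address the missing upper bound. Füllner, Kirst and Stein [16] and Füllner, Kirst, Otto and Rebennack [15] obtain convergent upper bounds from Miranda's theorem, under regularity assumptions that include linear independence of constraint gradients at the minimizers.

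The second line is topological. The degree can verify singular zeros [17], and for square systems it detects every zero that survives uniformly small perturbations [14]. Franek and Krčál [12] reduced this kind of robustness, for $m$ equations in $n$ unknowns, to an extension problem for maps into spheres. That problem is decidable if $m\le2$, $n\le 2m-3$ or $m$ is even [12, 21], and is undecidable in general [9]. Franek, Krčál and Wagner [13] applied the approach to optimal values. These criteria concern function values only, whereas αBB also encloses derivatives. Removal of isolated zeros with control of derivatives was studied in [19]; see also [10].

We construct a test that uses both values and first derivatives, and we attach it to the method of [7]. For $C^1$ data on a polytope, the results are as follows.

- The algorithm always stops and keeps the guarantee of [7]. Its last diagnostic is split into a verified solution, a proof of instability, or a point near which the Jacobian loses rank by three (Theorem 2.3).
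- When the last case is excluded, for instance if $m\le2$, the precision that the test requires of the data is optimal within a factor of 32 (Corollary 2.4).
- If the rank is at least $m-2$ at the global minimizers, an adaptive version encloses the optimal value to any accuracy whenever any method based on outward enclosures of values and gradients can do so (Theorems 3.2 and 3.3).
- The threshold $m-2$ cannot be lowered (Theorem 5.1).

The test does not require isolated feasible points or finite multiplicities. It verifies problems that are out of reach of both the regularity-based and the value-based tests (Section 5.1). Where the rank is below $m-2$, the test of [12] may succeed when ours does not, and the two can be run together.

The idea of certifying a zero by the non-existence of a continuous extension comes from [12, 14], and our undecidability proof adapts a reduction of [12]. Measuring difficulty by a distance to ill-posedness goes back to Renegar [18]. What we add is an extension problem that accounts for derivatives, its solution for rank deficiency at most two, and the resulting termination theorems.

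Section 2 presents the algorithm and Section 3 its adaptive version. The verification test is constructed in Section 4. Section 5 contains an example and the undecidability result, and Section 6 concludes.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm or the induced matrix norm, and $B(x,r)$ is a closed ball. We write $w_+$ for the componentwise positive part. For an $m\times n$ matrix $A$, the numbers $\sigma_1(A)\le\dots\le\sigma_m(A)$ are the square roots of the eigenvalues of $AA^T$, and $\sigma_i(A)=+\infty$ for $i>m$. Each $\sigma_i$ with $i\le m$ is 1-Lipschitz in $A$. The orthogonal projector onto a subspace $E$ is $\Pi_E$.

## 2 Algorithm

We address the problem $P=(f,h,g)$ given by

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$

where $h$ has $m$ components and $g$ has $p$ components. Its optimal value is $v(P)$, with $v(P)=+\infty$ if it is infeasible. Two assumptions hold throughout.

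**Assumption A1.** The set $\Omega\subset\mathbb R^n$ is a compact polytope with nonempty interior, given by rational inequalities. The functions $f,h,g$ are continuously differentiable on a neighborhood of $\Omega$.

**Assumption A2.** For each rational box with nonempty interior that meets $\Omega$, we can obtain rational intervals containing the ranges, on its intersection with $\Omega$, of each component of $f,h,g$ and of each first partial derivative. The widths of these *enclosures* tend to zero uniformly with the diameter of the box.

Define $\|u\|_{C^1}=\max_{x\in\Omega}\max\{\|u(x)\|,\|u'(x)\|\}$. The distance between two problems with the same $\Omega,m,p$ is

$$d(P,\tilde P)=\max\{\|f-\tilde f\|_{C^1},\ \|h-\tilde h\|_{C^1},\ \|g_1-\tilde g_1\|_{C^1},\dots,\|g_p-\tilde g_p\|_{C^1}\}.$$

A *model* is a problem $P_0=(F,H,G)$ whose functions are polynomials with rational coefficients. A model within any prescribed distance of $P$ can be computed. First cover $\Omega$ by boxes on which the enclosures are narrow. Then enumerate rational polynomials until their values and derivatives lie in the slightly enlarged enclosures on every box. This condition is decidable [2], and the search ends by the $C^1$ version of the Weierstrass theorem.

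The method of [7] approximately minimizes

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left[\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\right]$$

at each outer iteration, with safeguarded multipliers. We use it with the whole of $\Omega$ as the domain of the subproblems, and we need only its termination theorem.

**Theorem 2.1** ([7, Theorems 2.6 and 3.10]). *Assume that the subproblems can be solved globally to any positive accuracy. Run Algorithm 3.2 of [7] with both tolerances equal to $\varepsilon>0$. Then it stops in finite time, either proving that $P$ is infeasible or returning $x\in\Omega$ such that*

$$\|h(x)\|+\|g(x)_+\|\le\varepsilon,\qquad f(x)\le v(P)+\varepsilon. \tag{2}$$

Under A1 and A2, interval branch-and-bound is a suitable subproblem solver.

The new component is a test applied to a model. Given $P_0=(F,H,G)$ and rational numbers $t$ and $\alpha>0$, let

$$\Sigma=\{z\in\Omega:\ F(z)\le t-2\alpha,\ G_i(z)\le-2\alpha\ \forall i,\ \|H(z)\|\le14\alpha,\ \sigma_3(H'(z))\le9\alpha\}. \tag{3}$$

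This set is empty if $m\le2$. The next theorem is proved in Section 4.

**Theorem 2.2.** *Given $P_0$, $t$ and $\alpha$, Algorithm 4.1 answers "yes" or "no" in finite time.*

1. *If it answers "yes", then $v(\tilde P)\le t$ for every problem with $d(\tilde P,P_0)\le\alpha$.*
2. *If it answers "no", there is a problem $P^+$ with $d(P^+,P_0)\le15\alpha$ such that every feasible point of $P^+$ with objective value at most $t$ lies within distance $\alpha$ of a point of $\Sigma$. In particular, $v(P^+)>t$ if $\Sigma=\emptyset$.*

**Algorithm 2.1**

Let $\varepsilon_{\rm feas}$, $\varepsilon_{\rm opt}$ and $\delta$ be positive rational numbers. Set $\varepsilon=\frac12\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt},\delta\}$ and $\alpha=\delta/16$.

**Step 1.** *Augmented Lagrangian iterations.* Run the method of Theorem 2.1. If it proves infeasibility, stop declaring **Infeasibility**. Otherwise call its output $x^{\rm sol}$.

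**Step 2.** *Level and model.* Choose a rational $a\in[f(x^{\rm sol})-2\varepsilon,\ f(x^{\rm sol})-\varepsilon]$ and set $t=a+\varepsilon_{\rm opt}$. Compute a model with $d(P_0,P)\le\alpha/2$.

**Step 3.** *Verification.* Apply Algorithm 4.1 to $P_0,t,\alpha$. If the answer is "yes", stop declaring **Solution verified**.

**Step 4.** *Diagnosis.* If $\Sigma=\emptyset$, stop declaring **Instability**. Otherwise compute $z\in\Sigma$ and stop declaring **Singularity**.

We can now state the main result. It requires no constraint qualification and no feasibility assumption.

**Theorem 2.3.** *Under A1 and A2, Algorithm 2.1 stops in finite time. If it declares* **Infeasibility**, *then (1) has no feasible point. In all other cases,*

$$\|h(x^{\rm sol})\|+\|g(x^{\rm sol})_+\|\le\varepsilon_{\rm feas},\qquad f(x^{\rm sol})\le v(P)+\varepsilon_{\rm opt},\qquad a\le v(P), \tag{4}$$

*and the diagnostic has the following meaning.*

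1. **Solution verified.** *Problem (1) is feasible, and both $v(P)$ and $f(x^{\rm sol})$ belong to $[a,a+\varepsilon_{\rm opt}]$. Moreover, every problem within distance $\delta/32$ of $P$ is feasible and has optimal value at most $a+\varepsilon_{\rm opt}$.*
2. **Instability.** *There are problems $P^-$ and $P^+$ within distance $\delta$ of $P$ such that $v(P^-)\le a$ and $v(P^+)>a+\varepsilon_{\rm opt}$.*
3. **Singularity.** *We have $m\ge3$, and the computed point $z\in\Omega$ satisfies $f(z)<a+\varepsilon_{\rm opt}$, $g(z)<0$, $\|h(z)\|\le\delta$ and $\sigma_3(h'(z))\le\delta$.*

*Proof.* Steps 1 and 3 are finite by Theorems 2.1 and 2.2. Step 4 is finite because $\Sigma$ is semialgebraic. The claim about infeasibility and (4) follow from Theorem 2.1 and the choice of $a$. We also have $a\le f(x^{\rm sol})\le a+2\varepsilon\le t$.

A problem within distance $\delta/32=\alpha/2$ of $P$ is within distance $\alpha$ of $P_0$. Hence item 1 follows from the first part of Theorem 2.2.

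In the case of item 2, the second part of that theorem gives $P^+$ with $v(P^+)>t$ and $d(P^+,P)\le15\alpha+\alpha/2<\delta$. Define

$$P^-=\big(f-f(x^{\rm sol})+a,\ \ h-h(x^{\rm sol}),\ \ g-g(x^{\rm sol})_+\big).$$

Then $d(P^-,P)\le2\varepsilon\le\delta$, and $x^{\rm sol}$ is feasible for $P^-$ with objective value $a$.

Item 3 follows from (3) and $d(P_0,P)\le\alpha/2$. □

The factor 32 does not depend on the dimensions or on the data. To interpret it, define

$$R(t)=\inf\{d(P,\tilde P):\ v(\tilde P)>t\}.$$

Information that is true of all problems within a distance greater than $R(t)$ of $P$ cannot prove that $v(P)\le t$. Our test works almost up to this limit.

**Corollary 2.4.** *Let $t$ be rational, $\alpha=\delta/16$ and $d(P_0,P)\le\delta/32$. Assume that $\Sigma=\emptyset$, as is the case if $m\le2$. Then "yes" implies $R(t)\ge\delta/32$, and "no" implies $R(t)\le\delta$. In particular, the test proves $v(P)\le t$ whenever $\delta<R(t)$.*

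*Proof.* Apply Theorem 2.2 and the triangle inequality, as above. □

Algorithm 4.1 consults only the model. Thus, if the widths of the enclosures are at most proportional to the diameters of the boxes, the verification uses $O(\delta^{-n})$ enclosures.

## 3 Adaptive precision variation of the algorithm

If the data are regarded as exact, one may prefer to reduce $\delta$ until a definite answer appears.

**Algorithm 3.1**

Let $\varepsilon_{\rm feas}$ and $\varepsilon_{\rm opt}$ be positive rational numbers. Initialize $k\leftarrow1$.

**Step 1.** Run Algorithm 2.1 with $\delta=2^{-k}$.

**Step 2.** If it declares **Infeasibility** or **Solution verified**, stop with the same diagnostic. Otherwise set $k\leftarrow k+1$ and go to Step 1.

We first give a sufficient condition for termination.

**Theorem 3.1.** *Algorithm 3.1 stops on every infeasible problem. It also stops on a feasible problem $P$ if there are a compact set $C\subseteq\Omega$ and a number $t_0<v(P)+\varepsilon_{\rm opt}$ such that:*

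1. *$\operatorname{rank}h'(z)\ge m-2$ at every feasible $z\in C$;*
2. *every problem close enough to $P$ has a feasible point in $C$ with objective value at most $t_0$.*

*Proof.* Suppose that the algorithm does not stop. Denote by $x^k,t_k,\alpha_k,\Sigma_k$ the objects of iteration $k$. By (2), all limit points of $\{x^k\}$ are feasible. This proves the first assertion. It also gives $\liminf f(x^k)\ge v(P)$, so $t_k>t_0$ for large $k$.

The test answers "no" at every iteration, and the corresponding problems $P_k^+$ converge to $P$. By condition 2 and Theorem 2.2, for large $k$ there is $z^k\in\Sigma_k$ within distance $\alpha_k$ of $C$. Hence $m\ge3$. By (3), any limit point $z$ of $\{z^k\}$ is feasible, belongs to $C$ and satisfies $\sigma_3(h'(z))=0$. This contradicts condition 1. □

Suppose, for example, that the Mangasarian–Fromovitz condition holds at one global minimizer, with the inequalities of $\Omega$ counted as constraints. Then Robinson's stability theorem [20] gives both conditions, with $C$ a small neighborhood of that minimizer in $\Omega$. The other minimizers may be arbitrarily degenerate.

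To compare with other methods, we call a *first-order method* any algorithm, in the sense of Turing, whose only access to $f,h,g$ is through the enclosures of A2. It is *correct* if its assertions are true for every problem and every system of enclosures satisfying A2. Enclosures are *strict* if each range lies in the interior of its interval.

Step 1 of Algorithm 2.1 is stated in real arithmetic, as in [7], but its conclusion can also be obtained from enclosures alone. Cover $\Omega$ by small boxes and discard those on which the enclosures exclude feasibility. If any box remains, take a rational point of $\Omega$ in one with the least lower bound for $f$. In this form, Algorithm 3.1 is a correct first-order method.

For a feasible problem, define

$$\bar v(P)=\lim_{\delta\downarrow0}\ \sup\{v(\tilde P):\ d(\tilde P,P)\le\delta\}\ \in[v(P),+\infty].$$

By compactness of $\Omega$, the function $v$ is lower semicontinuous. Therefore it is continuous at $P$ exactly when $\bar v(P)=v(P)$.

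**Theorem 3.2.** *Suppose that a correct first-order method, run on $P$ with strict enclosures, stops and asserts that $v(P)\le t$. Then $\bar v(P)\le t$.*

*Proof.* Only finitely many enclosures were used, and they remain valid for every $\tilde P$ close enough to $P$. They can be completed to a system satisfying A2 for $\tilde P$. With this system the method makes the same assertion, so $v(\tilde P)\le t$. □

Thus no such method can produce an interval for $v(P)$ shorter than $\bar v(P)-v(P)$. Under the rank condition, Algorithm 3.1 attains every greater length.

**Theorem 3.3.** *Let $P$ be feasible.*

1. *Assume that $\operatorname{rank}h'(z)\ge m-2$ at every feasible $z$ with $f(z)\le\bar v(P)$. If $\varepsilon_{\rm opt}>\bar v(P)-v(P)$, then Algorithm 3.1 stops with* **Solution verified**.
2. *Assume that $\operatorname{rank}h'(z)\ge m-2$ at every global minimizer. Then Algorithm 3.1 stops for every $\varepsilon_{\rm opt}>0$ if and only if $v$ is continuous at $P$.*

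*Proof.* For item 1, use compactness and lower semicontinuity of the rank to choose $\kappa>0$ with two properties: $\bar v(P)+\kappa<v(P)+\varepsilon_{\rm opt}$, and the rank condition holds at all feasible points of

$$C=\{x\in\Omega:\ f(x)\le\bar v(P)+2\kappa\}.$$

Every problem close enough to $P$ has optimal value at most $t_0=\bar v(P)+\kappa$, and its minimizers lie in $C$. Theorem 3.1 applies.

In item 2, sufficiency is item 1 with $\bar v(P)=v(P)$. Conversely, termination gives $\bar v(P)\le a+\varepsilon_{\rm opt}\le v(P)+\varepsilon_{\rm opt}$ by Theorem 2.3. □

## 4 Solving the verification subproblem

In this section $P_0=(F,H,G)$, $t$ and $\alpha$ are fixed. We write $A(x)=H'(x)$ and $\sigma_i(x)=\sigma_i(A(x))$.

All computations involve semialgebraic sets and maps defined over the real algebraic numbers. First-order statements about them are decidable. Their connected components can be computed, and so can triangulations of compact semialgebraic pairs [2]. Consequently, a rational polynomial with a decidable property can be found by enumeration once it is known to exist.

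### 4.1 Parameters and multiplier fields

Take a ball $B(c,r_0)\subset\Omega$ with rational center and radius. For $0<r<r_0$, let

$$\pi(x)=x+(r/r_0)(c-x).$$

By convexity, $B(\pi(x),r)\subset\Omega$ for all $x\in\Omega$. Fix a rational $r$ so small that:

- **(R1)** $F$, each $G_i$ and $A$ vary by at most $\alpha$ between points of $\Omega$ at distance at most $r$;
- **(R2)** $\|\pi(x)-x\|\le\alpha$ on $\Omega$, and the problem $(F\circ\pi,H\circ\pi,G\circ\pi)$ is within distance $\alpha$ of $P_0$.

Define the compact set

$$K=\{x:\ B(x,r)\subset\Omega,\ F(x)\le t-2\alpha,\ G_i(x)\le-2\alpha\ \forall i,\ \sigma_3(x)\ge9\alpha\}.$$

Choose a rational $M\ge\max_\Omega\|A\|+8\alpha$ that is also a Lipschitz constant on $\Omega$ of $x\mapsto A(x)A(x)^T$ in the Frobenius norm. Set

$$\theta_1=\min\{\alpha,\ \alpha r,\ \alpha^3/M\},\qquad \theta=3^{-\lceil M/\alpha\rceil}\theta_1,\qquad \nu=\frac\theta2\Big(\frac\alpha M\Big)^{m+1}. \tag{5}$$

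For $I\subseteq[0,\infty)$, let $E_I(x)$ be the sum of the eigenspaces of $A(x)A(x)^T$ with eigenvalues $s^2$, $s\in I$. We use

$$S(x)=E_{[0,8\alpha]}(x),\qquad V(x)=E_{[8\alpha,\infty)}(x),\qquad T(x)=S(x)\cap V(x).$$

The set-valued maps $S$ and $V$ have closed graphs. A vector $u\in S(x)$ satisfies $\|A(x)^Tu\|\le8\alpha\|u\|$, so it is an approximate abnormal multiplier for the equality constraints.

Given a polynomial map $\bar H$, consider the compact set

$$Z=\{x\in K:\ \bar H(x)\in S(x),\ \|\bar H(x)\|\le\theta\}.$$

A *multiplier field* for $\bar H$ is a continuous map $u:Z\to\mathbb R^m$, without zeros, such that for all $x\in Z$:

- **(F1)** $u(x)\in S(x)$;
- **(F2)** $\langle u(x),\bar H(x)\rangle>0$ if $\|\bar H(x)\|=\theta$;
- **(F3)** $\Pi_{T(x)}u(x)=\gamma\,\Pi_{T(x)}\bar H(x)$ for some $\gamma>0$, which may depend on $x$.

If $Z$ is empty, the empty map is a multiplier field.

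The ball of admissible perturbations of $H$ is not compact in the $C^1$ norm. It is, however, totally bounded in the uniform norm, and this will be enough.

**Lemma 4.1.** *One can compute a finite list of rational polynomial maps $\bar H$, each with $\|\bar H-H\|_{C^1}\le2\alpha$, with the following property. Whenever $\|\tilde h-H\|_{C^1}\le\alpha$, some member satisfies $\max_\Omega\|\tilde h-\bar H\|\le\nu$.*

*Proof.* Let $\tau=\nu/(5\alpha)$. Take a finite set $X$ of rational points of $\Omega$ such that every point of $\Omega$ is within distance $\tau$ of $X$. Let $d_0\in(0,1]$ be a lower bound for the distances between distinct points of $X$. Choose a rational lattice in $\mathbb R^m$ with rounding error at most $\alpha\min\{\tau,d_0/4\}$.

There are finitely many lattice-valued maps $w$ on $X$ that are bounded by $3\alpha/2$ and have Lipschitz constant at most $3\alpha/2$. By Kirszbraun's theorem, followed by projection onto a ball, each extends to $\mathbb R^n$ with the same two bounds. Mollification and polynomial approximation then give a rational polynomial map $e_w$ with $\|e_w\|_{C^1}<2\alpha$ and $\|e_w-w\|<\alpha\tau$ on $X$. Find it by enumeration and put $H+e_w$ in the list.

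If $e=\tilde h-H$ has $C^1$ norm at most $\alpha$, rounding $e|_X$ produces one of the maps $w$. Comparison at a nearest point of $X$ gives

$$\|e_w-e\|\le2\alpha\tau+\alpha\tau+\alpha\tau+\alpha\tau=\nu\quad\text{on }\Omega. \qquad □$$

**Algorithm 4.1**

**Step 1.** Compute $r$, $K$, the parameters (5) and the list of Lemma 4.1.

**Step 2.** For each $\bar H$ in the list, perform Steps 2.1 and 2.2.

**Step 2.1.** If some $x\in K$ satisfies $\|\bar H(x)\|\le\theta$ and $\sigma_1(x)\ge8\alpha$, accept $\bar H$ and pass to the next member.

**Step 2.2.** Decide whether $\bar H$ has a multiplier field (Lemma 4.5). Accept $\bar H$ if it has none.

**Step 3.** Answer "yes" if all members were accepted, and "no" otherwise.

If $m=0$, the algorithm just checks whether $K$ is nonempty, and the lemmas below are trivial.

### 4.2 Existence of zeros

We begin with a Newton correction restricted to well-conditioned directions.

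**Lemma 4.2.** *Let $\|\tilde h-H\|_{C^1}\le\alpha$ and $x\in K$. Let $\Pi$ be the orthogonal projector onto $E_I(x)$, where $I\subseteq[4\alpha,\infty)$. Suppose that $\|y_0-x\|\le\theta/\alpha$, $\Pi b=b$ and $\|b\|\le2\theta$. Then there is $y\in B(x,r)$ such that*

$$\Pi\tilde h(y)=\Pi\tilde h(y_0)+b,\qquad\|y-y_0\|\le\|b\|/(2\alpha).$$

*The point $y$ can be chosen to depend continuously on $(x,\Pi,y_0,b)$.*

*Proof.* Write $A=A(x)$ and $W=A^T(\Pi AA^T+\mathrm{Id}-\Pi)^{-1}\Pi$. Then $AW=\Pi$ and $\|W\|\le1/(4\alpha)$. On the ball $\|\zeta\|\le4\theta$ define

$$\Phi(\zeta)=b+\Pi\,[\,\zeta-\tilde h(y_0+W\zeta)+\tilde h(y_0)\,].$$

The points $y_0+W\zeta$ lie within distance $2\theta/\alpha\le r$ of $x$. At these points $\|\tilde h'-A\|\le2\alpha$, by (R1). Hence $\Phi'=\Pi(A-\tilde h')W$ has norm at most $1/2$.

Since $\Phi(0)=b$, the map $\Phi$ is a contraction of the ball into itself. Its fixed point satisfies $\Pi\zeta=\zeta$ and $\|\zeta\|\le2\|b\|$, and it depends continuously on the parameters. Take $y=y_0+W\zeta$. □

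The spectral projectors of $A(x)A(x)^T$ need not be continuous on $K$. The next proof avoids this difficulty by using $m+1$ nested projectors, at least one of which is continuous near each point.

**Lemma 4.3.** *Suppose that $\bar H$ is accepted, $\|\tilde h-H\|_{C^1}\le\alpha$ and $\max_\Omega\|\tilde h-\bar H\|\le\nu$. Then $\tilde h$ has a zero in $B(x,r)$ for some $x\in K$.*

*Proof.* If $\bar H$ is accepted at Step 2.1, apply Lemma 4.2 with $\Pi=\mathrm{Id}$, $y_0=x$ and $b=-\tilde h(x)$.

Otherwise $\bar H$ has no multiplier field. We assume that the conclusion is false and construct one. For $j=0,\dots,m$, define

$$\ell_j=4\alpha\Big(1+\frac j{m+1}\Big),\qquad U_j=\{x\in K:\ \sigma_i(x)\ne\ell_j\ \text{for all }i\}.$$

There are only $m$ singular values, so these $m+1$ relatively open sets cover $K$. Choose continuous functions $\varphi_j:K\to[0,1]$ with support in $U_j$ and $\max_j\varphi_j=1$.

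Let $\Pi_j(x)$ be the projector onto $E_{(\ell_j,\infty)}(x)$. It is continuous on $U_j$, and $\Pi_j\Pi_i=\Pi_j$ for $i\le j$.

Set $y_0(x)=x$. For $j=0,\dots,m$, write

$$e_j(x)=\tilde h(y_j(x))-\bar H(x).$$

On $U_j$, obtain $y_{j+1}(x)$ from Lemma 4.2, with starting point $y_j(x)$, projector $\Pi_j(x)$ and $b=-\varphi_j\Pi_je_j$. Outside $U_j$, put $y_{j+1}=y_j$. Since $y_{j+1}=y_j$ wherever $\varphi_j=0$, the map $y_{j+1}$ is continuous on $K$. Define $e_{m+1}$ by the same formula.

To see that the lemma applies at each stage, note that $\|\tilde h'\|\le M$ and $M/\alpha\ge8$. Thus

$$\|e_{j+1}\|\le\Big(1+\frac M{2\alpha}\Big)\|e_j\|\le\frac M\alpha\|e_j\|.$$

By induction and (5),

$$\|e_j\|\le\frac\theta2\Big(\frac\alpha M\Big)^{m+1-j},\qquad\|y_j(x)-x\|\le\sum_{i<j}\frac{\|e_i\|}{2\alpha}\le\frac\theta\alpha .$$

Fix $x\in K$ and choose $i$ with $\varphi_i(x)=1$. Stage $i$ gives $\Pi_ie_{i+1}=0$. Because the projectors are nested, $b=0$ at all later stages. Hence $e=e_{m+1}$ satisfies

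$$e(x)\in E_{[0,\ell_i]}(x),\qquad\|e(x)\|\le\theta/2.$$

As $\ell_i<8\alpha$, the vector $e(x)$ belongs to $S(x)$ and is orthogonal to $T(x)$.

The map $u=\bar H+e=\tilde h\circ y_{m+1}$ is continuous, and it has no zero by our assumption. On $Z$ it satisfies (F1) and (F3). It also satisfies (F2), since $\langle u,\bar H\rangle\ge\theta^2/2$ when $\|\bar H\|=\theta$. This is a contradiction. □

### 4.3 Removal of zeros

Conversely, a multiplier field yields a perturbation without zeros whose derivative is under control.

**Lemma 4.4.** *If a member $\bar H$ of the list has a multiplier field, then there is a $C^1$ map $h^*$ with $\|h^*-H\|_{C^1}\le14\alpha$ and no zero in $K$.*

*Proof.* We first flatten $\bar H$ in the ill-conditioned directions. Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,64\alpha^2]$, equals 1 on $[81\alpha^2,\infty)$ and satisfies $|\psi'|\le\alpha^{-2}$. Let

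$$Q(x)=\psi\big(A(x)A(x)^T\big).$$

Its kernel is $S(x)$, its range is contained in $V(x)$, and $\|(\mathrm{Id}-Q)A\|\le9\alpha$. By the formula for the derivative of a matrix function [3, Section V.3], $Q$ is $C^1$ and has Lipschitz constant at most $M/\alpha^2$ on $\Omega$.

Since $\ln(\theta_1/\theta)>M/\alpha$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 exactly on $[0,\theta]$, vanishes on $[\theta_1,\infty)$ and satisfies $|s\chi'(s)|\le\alpha/M$. Writing $\chi$ for $\chi(\|\bar H\|)$, define

$$\hat H=[(1-\chi)\mathrm{Id}+\chi Q]\,\bar H .$$

Then $\|\hat H-H\|\le2\alpha+\theta_1\le3\alpha$ on $\Omega$. For a unit vector $\xi$,

$$(\hat H'-A)\xi=[(1-\chi)\mathrm{Id}+\chi Q](\bar H'-A)\xi-\chi(\mathrm{Id}-Q)A\xi+\chi\,(\partial_\xi Q)\bar H-(\partial_\xi\chi)(\mathrm{Id}-Q)\bar H .$$

The four terms have norms at most $2\alpha$, $9\alpha$, $M\theta_1/\alpha^2\le\alpha$ and $(\alpha/M)\|\bar H'\|\le\alpha$, respectively. Therefore $\|\hat H-H\|_{C^1}\le13\alpha$.

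The matrix $(1-\chi)\mathrm{Id}+\chi Q$ is positive semidefinite, and it is positive definite when $\|\bar H\|>\theta$. Hence $\langle\hat H,\bar H\rangle\ge0$, and the zero set of $\hat H$ in $K$ is exactly $Z$.

Let $u$ be a multiplier field. At every $x\in Z$ it satisfies

$$u(x)\ne0,\qquad\text{and}\qquad\langle u(x),\bar H(x)\rangle>0\ \text{ if }\ \|\bar H(x)\|=\theta\ \text{ or }\ u(x)\in V(x). \tag{6}$$

The first case is (F2). In the second case $u(x)\in T(x)$ by (F1), and (F3) gives $\langle u,\bar H\rangle=\|u\|^2/\gamma$.

Since $V$ has a closed graph, the pairs $(x,w)\in Z\times\mathbb R^m$ that violate (6) form a closed set. The graph of $u$ is compact and disjoint from this set. By the Tietze and Weierstrass theorems, some polynomial map $q$ also satisfies (6) on $Z$.

We claim that $\hat H+\tau q$ has no zero in $K$ for small $\tau>0$. Otherwise there are $\tau_i\downarrow0$ and $x_i\to x\in K$ with $\hat H(x_i)=-\tau_iq(x_i)$. Then $x\in Z$, and $\langle\hat H,\bar H\rangle\ge0$ implies $\langle q(x),\bar H(x)\rangle\le0$.

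By (6), it follows that $\|\bar H(x)\|<\theta$. For large $i$ we then have $\hat H(x_i)=Q(x_i)\bar H(x_i)\in V(x_i)$. Thus $q(x_i)\in V(x_i)$, and so $q(x)\in V(x)$. This contradicts (6).

Take $h^*=\hat H+\tau q$ with $\tau$ small. □

### 4.4 Deciding whether a multiplier field exists

This is the only place where the condition $\sigma_3\ge9\alpha$ in the definition of $K$ is needed. It reduces the question to finitely many choices of signs and to linear equations in integers.

**Lemma 4.5.** *If $\bar H$ is not accepted at Step 2.1, the existence of a multiplier field for $\bar H$ is decidable.*

*Proof.* On $Z$ we have $\sigma_1<8\alpha<\sigma_3$. Where $\sigma_1<\sigma_2$, let $L(x)$ be the eigenline of $A(x)A(x)^T$ associated with $\sigma_1(x)^2$. It depends continuously on $x$. Define the compact sets

$$Z_1=\{x\in Z:\ \sigma_2(x)\ge8\alpha,\ \bar H(x)\in L(x)\},\qquad Z_2=\{x\in Z:\ \sigma_2(x)\le8\alpha\},$$

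$$\Gamma=\{x\in Z:\ \sigma_2(x)=8\alpha\},\qquad D=\{x\in Z:\ \|\bar H(x)\|=\theta\},\qquad Y=\Gamma\cup(D\cap Z_2).$$

Where $\sigma_2>8\alpha$ we have $S=L$. Hence $Z=Z_1\cup Z_2$ and $Z_1\cap Z_2\subseteq\Gamma$. On $Z_2$, the spaces $S(x)$ form a continuous bundle of planes. On $\Gamma$ we have $S=L\oplus T$, and $T=\{0\}$ on $Z\setminus\Gamma$.

*Choice of signs.* By (F1) and (F3), every multiplier field takes values in $L$ on $Z_1$. Its normalization there is a continuous unit section $s$ of $L$ with $\langle s,\bar H\rangle>0$ on $D\cap Z_1$.

There are finitely many such sections, and they can be listed. Indeed, their graphs are unions of connected components of the semialgebraic double cover

$$\{(x,w):\ x\in Z_1,\ w\in L(x),\ \|w\|=1\}.$$

It suffices to decide, for each $s$, whether some multiplier field induces it.

*Boundary values.* Let $d_1(x)=\operatorname{dist}(x,Z_1)$. Find a rational polynomial map $q$ and a rational $\varrho>0$ such that:

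- $\langle q,s\rangle>0$ on $Z_1$;
- $\sigma_1<\sigma_2$ on $N=\{x\in Z:\ d_1(x)\le\varrho\}$;
- $\langle\Pi_Lq,\bar H\rangle\ge0$ on $N\cap D$.

They exist by polynomial approximation of $s$ and compactness. Define on $Z$

$$u_s=d_1\bar H+(\varrho-d_1)_+\,\Pi_Lq,$$

where the last term is zero outside $N$. If $Z_1=\emptyset$, take $u_s=\bar H$.

The map $u_s$ is continuous and semialgebraic, and it takes values in $S$. On $Z_1$ it is a positive multiple of $s$. On $\Gamma\setminus Z_1$, its projection onto $T$ is a positive multiple of $\Pi_T\bar H\ne0$. On $D$ it satisfies $\langle u_s,\bar H\rangle>0$. Thus $u_s$ is nonzero and satisfies (F1)–(F3) on $Z_1\cup Y$.

We claim that a multiplier field inducing $s$ exists if and only if $u_s|_Y$ extends to a continuous section of $S$ over $Z_2$ without zeros.

Given such an extension, glue it to $u_s|_{Z_1}$. The result is a multiplier field, since (F2) and (F3) impose conditions only on $D\cup\Gamma\subseteq Z_1\cup Y$.

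Conversely, let $u$ be a multiplier field inducing $s$. At each point of $Y$, the vectors $u$ and $u_s$ lie in a common convex set that misses the origin. This set is an open ray on $\Gamma\cap Z_1$, an open half-plane on $\Gamma\setminus Z_1$, and an open half-space on $D$. The segment from $u$ to $u_s$ therefore misses the origin on a neighborhood of $Y$ in $Z_2$. Choose a continuous $\beta:Z_2\to[0,1]$ supported in this neighborhood and equal to 1 on $Y$. Then $\beta u_s+(1-\beta)u$ is the required extension.

*The integer system.* The remaining question is the classical obstruction problem for a circle bundle [22, Part III]. We check that its data are computable.

Triangulate the pair $(Z_2,Y)$. Since a punctured plane is connected, $u_s|_Y$ has an extension $w_0$ without zeros over the union of $Y$ and the 1-skeleton. We may arrange that $w_0=u_s$ near $Y$. Approximating $(w_0-u_s)/\operatorname{dist}(\cdot,Y)$ shows that there is such an extension of the form

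$$w=u_s+\operatorname{dist}(\cdot,Y)\,\Pi_S\tilde q,$$

with $\tilde q$ a rational polynomial map. If $Y=\emptyset$, replace the distance by 1. Find $w$ by enumeration.

The bundle $S$ is trivial over each closed simplex. For each edge and each triangle, find by enumeration two rational polynomial maps whose projections onto $S$ form a basis over that simplex.

For each triangle $\Delta$ not contained in $Y$, compute the winding number $c_\Delta$ of $w$ along $\partial\Delta$ in the chosen basis. This can be done by subdividing the loop until the image of each piece lies in an open coordinate half-plane, which is a decidable condition.

Up to a homotopy fixed on $Y$, every extension to the 1-skeleton is obtained from $w$ by inserting an integer number $k_e$ of turns along each edge $e$ not contained in $Y$. It extends over all triangles exactly when

$$c_\Delta+\sum_{e\subset\Delta,\ e\not\subset Y}\pm k_e=0\qquad\text{for all }\Delta\not\subset Y. \tag{7}$$

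The signs are computed by comparing the orientations of the edges and of the chosen bases. There is no further obstruction, because the higher homotopy groups of the circle vanish. Finally, solvability of (7) in integers is decided by the Smith normal form. □

*Proof of Theorem 2.2.* Algorithm 4.1 is finite by Lemmas 4.1 and 4.5.

Suppose that it answers "yes", and let $\tilde P=(\tilde f,\tilde h,\tilde g)$ satisfy $d(\tilde P,P_0)\le\alpha$. By Lemmas 4.1 and 4.3, there are $x\in K$ and $y\in B(x,r)\subset\Omega$ with $\tilde h(y)=0$. By (R1),

$$\tilde f(y)\le F(x)+2\alpha\le t,\qquad\tilde g_i(y)\le G_i(x)+2\alpha\le0 .$$

Hence $v(\tilde P)\le t$.

Suppose that it answers "no". Some member of the list has a multiplier field, so Lemma 4.4 provides $h^*$. Define

$$P^+=(F\circ\pi+2\alpha,\ \ h^*\circ\pi,\ \ G\circ\pi+2\alpha),$$

where $2\alpha$ is added to every component of $G\circ\pi$. The map $\pi$ is a contraction of $\Omega$ into itself. Thus $\|(h^*-H)\circ\pi\|_{C^1}\le14\alpha$, and (R2) gives $d(P^+,P_0)\le15\alpha$.

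Let $x$ be feasible for $P^+$ with objective value at most $t$, and put $z=\pi(x)$. Then

$$B(z,r)\subset\Omega,\qquad F(z)\le t-2\alpha,\qquad G_i(z)\le-2\alpha,\qquad h^*(z)=0 .$$

Since $h^*$ has no zero in $K$, we must have $\sigma_3(z)<9\alpha$. Also $\|H(z)\|\le14\alpha$. Therefore $z\in\Sigma$, and $\|z-x\|\le\alpha$ by (R2). □

## 5 Degenerate problems

### 5.1 A problem that requires derivative information

Consider

$$\text{Minimize } x_1^2+x_2^2\quad\text{subject to}\quad x_1(x_1^2-x_2^2)=0,\quad2x_1^2x_2=0,\quad x\in[-1,1]^2 .$$

With $z=x_1+ix_2$, the constraints read $h=x_1z^2=0$. The feasible set is the segment $x_1=0$. The Jacobian is singular on all of it and vanishes at the minimizer. Hence the Mangasarian–Fromovitz condition, and with it linear independence of the gradients, fails at every feasible point.

Strict enclosures of function values alone cannot prove feasibility. Indeed, for $0<\tau<1$, choose a continuous real function $\omega_\tau$ on the square that is an argument of $z$ on each of the two rectangles $|x_1|\ge\tau$. The maps

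$$(x_1+i\tau)(|z|^2+\tau)\,e^{2i\omega_\tau}$$

have no zeros and converge uniformly to $h$ as $\tau\to0$. So the value-based tests of [12, 13, 14] do not succeed.

Nevertheless, $v$ is continuous at this problem. Fix $0<\varrho<1$, let $\tilde h$ be close to $h$ in $C^1$, and consider the loop

$$q(\vartheta)=\frac{\tilde h(z)}{\varrho z^2},\qquad z=\varrho e^{i\vartheta}.$$

It is close to $\cos\vartheta$ in $C^1$, so its real part has exactly two zeros per period.

If $\tilde h$ had no zero in the disc $|z|\le\varrho$, then $q$ would have winding number $-2$. It would then meet the imaginary axis at least four times, which is impossible. Hence $\tilde h$ has a zero in the disc, and $\bar v(P)\le\varrho^2$. Since $\varrho$ is arbitrary, $\bar v(P)=v(P)=0$.

As $m=2$, Theorem 3.3 shows that Algorithm 3.1 declares **Solution verified** for every $\varepsilon_{\rm opt}>0$.

### 5.2 Rank deficiency three

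We now show that the rank condition of Theorem 3.3 cannot be relaxed by one unit, whatever first-order method is used.

We rely on [9, Theorem 1.1(a)]. Given a finite simplicial pair $(X,X_0)$ with $\dim X=4$ and a simplicial map $\phi$ from $X_0$ to a fixed triangulated 2-sphere, it is undecidable whether $\phi$ extends continuously to $X$. We regard $\phi$ as a rational piecewise linear map into $\mathbb R^3\setminus\{0\}$.

**Theorem 5.1.** *Let $m\ge3$, $n=m+6$, $p=1$ and $\Omega=[0,1]^9\times[-1,1]^{m-3}$. Let $\mathcal C$ be the class of problems with $\operatorname{rank}h'\ge m-3$ on $\Omega$. No first-order method is correct on $\mathcal C$ and, for every system of enclosures, proves feasibility of each feasible $P\in\mathcal C$ at which $v$ is continuous.*

*Proof.* Assume first that $m=3$. Given $(X,X_0,\phi)$, embed $X$ linearly in $[0,1]^9$ with rational vertices in general position. Compute a rational triangulation of the cube in which subdivisions of $X$ and $X_0$ are full subcomplexes.

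Let $\beta(x)$ and $\beta_0(x)$ be the sums of the barycentric coordinates of $x$ at the vertices in $X$ and in $X_0$, respectively. Define

$$O=\{\beta\ge1/4\},\qquad O_0=\{\beta_0\ge1/4\}\subseteq O .$$

Discarding the other coordinates and normalizing gives retractions $\eta:O\to X$ and $\eta_0:O_0\to X_0$. For $x\in O_0$, the points $\eta(x)$ and $\eta_0(x)$ lie in a common simplex of $X$.

Find rational polynomials $g,b$ and a rational polynomial map $q$ such that

$$|g-(\tfrac12-\beta)|<\tfrac14\ \text{ and }\ |b-(\beta_0-\tfrac12)|<\tfrac14\ \text{ on }\Omega,\qquad\langle q,\phi\circ\eta_0\rangle>0\ \text{ on }O_0 .$$

Let $P=(0,\ b_+^3q,\ g)$ and write $h=b_+^3q$. Then $g<0$ on $X$ and $\{g\le0\}\subseteq O$. Moreover, $\langle h,\phi\rangle>0$ on $X_0$, and $h=0$ outside $O_0$. Strict enclosures for $P$ are computable.

*Case 1: $\phi$ does not extend.* Every $\tilde h$ uniformly close to $h$ satisfies $\langle\tilde h,\phi\rangle>0$ on $X_0$. Its restriction to $X_0$ is therefore homotopic to $\phi$ in $\mathbb R^3\setminus\{0\}$. By the homotopy extension property, $\tilde h$ must vanish somewhere in $X$. Since $g<0$ on $X$, all problems close to $P$ are feasible. As $f=0$, the function $v$ is continuous at $P$.

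*Case 2: $\phi$ has an extension $\bar\phi$ without zeros.* The map $\bar\phi\circ\eta$ has no zero on $O$. On $O_0$ it is homotopic, in $\mathbb R^3\setminus\{0\}$, to $\phi\circ\eta_0$ and hence to $q$.

By homotopy extension and approximation, there is a polynomial map $u$ with no zero on $O$ and with $\langle u,q\rangle>0$ on $O_0$. Then $h+\tau u$ has no zero on $O$ for any $\tau>0$. Thus $P$ is a limit of infeasible problems. By the argument of Theorem 3.2, a correct method run with strict enclosures never asserts that $P$ is feasible.

Now suppose that the method described in the statement exists. Run it on $P$. In parallel, search for a rational polynomial map that has no zero on $X$ and has positive inner product with $\phi$ on $X_0$. The search succeeds exactly in Case 2, and the method proves feasibility exactly in Case 1. This decides the extension problem, a contradiction.

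For $m>3$, add variables $y\in[-1,1]^{m-3}$ and the equations $y=0$. The problem $P$ and the infeasible problems of Case 2 then belong to $\mathcal C$. In Case 1, a small $C^1$ perturbation of the added equations has a continuous solution $y(x)$, close to zero, by the contraction principle. Substituting it into the first three equations reduces the argument to the previous one. □

## 6 Conclusions and future research

For $C^1$ problems on a polytope with convergent enclosures, the finite termination theorem of [7] admits a stronger conclusion. Unless infeasibility is proved, the algorithm verifies exact feasibility and encloses the optimal value, proves that this value is unstable at the prescribed scale, or finds a point where the Jacobian nearly loses rank by three. When the last outcome is excluded, the verification needs the data only to within a constant factor of the coarsest precision that could suffice. Theorem 5.1 shows that the restriction on the rank reflects undecidability.

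Algorithm 4.1 is not a practical procedure: the list of Lemma 4.1 is very large, and we have made no numerical experiments. An efficient implementation of the sign choices and of system (7) on the boxes generated by αBB is a natural next step. Our comparison with other methods is also restricted to values and first derivatives. It remains to determine how much more can be verified with the second derivatives that αBB already encloses.

## References

[1] C. S. Adjiman, S. Dallwig, C. A. Floudas and A. Neumaier, A global optimization method, αBB, for general twice-differentiable constrained NLPs – I. Theoretical advances, *Computers & Chemical Engineering* 22, pp. 1137–1158, 1998.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[3] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[4] E. G. Birgin, A. De Marchi and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

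[5] E. G. Birgin, C. A. Floudas and J. M. Martínez, Global minimization using an augmented Lagrangian method with variable lower-level constraints, *Mathematical Programming* 125, pp. 139–162, 2010.

[6] E. G. Birgin and J. M. Martínez, Complexity and performance of an augmented Lagrangian algorithm, *Optimization Methods and Software* 35, pp. 885–920, 2020.

[7] E. G. Birgin, J. M. Martínez and L. F. Prudente, Global nonlinear programming with possible infeasibility and finite termination, report, 2012. Journal version: Augmented Lagrangians with possible infeasibility and finite termination for global nonlinear programming, *Journal of Global Optimization* 58, pp. 207–242, 2014. Our numbering follows the report.

[8] E. G. Birgin, J. M. Martínez and L. F. Prudente, Optimality properties of an augmented Lagrangian method on infeasible problems, *Computational Optimization and Applications* 60, pp. 609–631, 2015.

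[9] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Extendability of continuous maps is undecidable, *Discrete & Computational Geometry* 51, pp. 24–66, 2014.

[10] A. Coffman and J. Lebl, Removing isolated zeroes by homotopy, arXiv:1712.01787, 2017.

[11] M. V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974, 2024.

[12] P. Franek and M. Krčál, Robust satisfiability of systems of equations, *Journal of the ACM* 62, 2015.

[13] P. Franek, M. Krčál and H. Wagner, Solving equations and optimization problems with uncertainty, arXiv:1607.06344, 2016.

[14] P. Franek, S. Ratschan and P. Zgliczynski, Quasi-decidability of a fragment of the first-order theory of real numbers, *Journal of Automated Reasoning* 57, pp. 157–185, 2016.

[15] C. Füllner, P. Kirst, H. Otto and S. Rebennack, Feasibility verification and upper bound computation in global minimization using approximate active index sets, *INFORMS Journal on Computing*, doi:10.1287/ijoc.2023.0162, 2024.

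[16] C. Füllner, P. Kirst and O. Stein, Convergent upper bounds in global minimization with nonlinear equality constraints, *Mathematical Programming* 187, pp. 617–651, 2021.

[17] R. B. Kearfott and J. Dian, Existence verification for higher degree singular zeros of nonlinear systems, *SIAM Journal on Numerical Analysis* 41, pp. 2350–2373, 2004.

[18] J. Renegar, Some perturbation theory for linear programming, *Mathematical Programming* 65, pp. 73–91, 1994.

[19] C. P. Simon and C. J. Titus, Removing index-zero singularities with $C^1$ perturbations, in *Dynamical Systems – Warwick 1974*, Lecture Notes in Mathematics 468, Springer, 1975.

[20] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM Journal on Numerical Analysis* 13, pp. 497–513, 1976.

[21] L. Vokřínek, Decidability of the extension problem for maps into odd-dimensional spheres, *Discrete & Computational Geometry* 57, pp. 1–11, 2017.

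[22] N. Steenrod, *The Topology of Fibre Bundles*, Princeton University Press, 1951.
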